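# The Price of a Mean-Square Accurate Score in Infinite-Dimensional Nonlinear Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Langevin samplers with a score-based prior reach small relative Fisher information to a non-log-concave posterior in polynomially many steps, up to an additive $\epsilon^2$, if the score error is at most $\epsilon$ at every point. We determine what replaces this term when the error is at most $\epsilon$ only in mean square, at every diffusion time. Let $K$ bound the KL divergence of the prior from the posterior. For data drawn from the model, a sampler with $N$ forward-map queries needs $\sqrt{\log N}+\sqrt{\log \epsilon^{-2}}\ge(1-o(1))\sqrt K$. Polynomially many queries suffice once $\epsilon\le e^{-bK}$ with $b>1/2$, so $\epsilon=e^{-K/2}$ is a sharp threshold. For arbitrary data and unlimited computation, the minimax Fisher information is asymptotic to $\operatorname{arccosh}^2(e^{K/2})/\log(1/\epsilon)$. The upper bounds are dimension-free, and the lower bounds hold for all samplers.

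## 1 Introduction

A Bayesian inverse problem asks for samples of an unknown function given noisy, indirect measurements. When the forward map is nonlinear, the posterior need not be log-concave, and accurate sampling is generally out of reach. A weaker goal is approximate stationarity, measured by the relative Fisher information [2].

Baldassari, Siahkoohi, Garnier, Sølna and de Hoop [1], building on Sun et al. [3], give a guarantee of this kind on a Hilbert space with a learned prior. Their bound is dimension-free, and the score error enters quadratically. They liken their accuracy hypothesis to the mean-square hypothesis of Chen et al. [4], but it is a bound at *every* point. Their closing discussion identifies the danger: during burn-in, the chain may visit regions that training never saw. They mention training at many diffusion times as a possible remedy.

We show that no sampler avoids this problem in general, and we compute its cost.

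**Related Work.** Parulekar et al. [5] use the Fisher criterion, with exact scores, to bypass the hardness of posterior sampling in total variation proved by Gupta et al. [6]. For exact scores, the criterion has polynomial query complexity [2, 7], with polynomial lower bounds due to Chewi et al. [8]. Hardness in total variation therefore does not transfer to it.

Langevin dynamics itself is known to be fragile under mean-square error [9, 10]. Gu et al. [11] extend this to all algorithms, in total variation, when only the unsmoothed score is available. They note that their argument does not cover accuracy at all noise levels. Xun et al. [12] observe that a posterior Langevin path can leave the typical set of the prior. They repair this by annealing, for linear forward maps, strongly log-concave priors and $L^4$-accurate scores. Our hard priors are also strongly log-concave, with exponentially small $L^4$ error, but our forward maps are nonlinear. We know of no earlier lower bound for the Fisher criterion, valid for all samplers, that separates mean-square from uniform accuracy.

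Several tools are borrowed. Appendix B uses soft covering [13] and the shifted grids of dimension theory [14]. Appendix C follows the discretization analysis of [1, 2], with a warm-start change of measure in the spirit of [9]. Appendix D uses finite propagation speed as in [15]. The inverse hyperbolic cosine already appears in the sharp eigenvalue–distance inequality of Friedman and Tillich [16], which builds on [17]. Our additional difficulty is that the sampler does not know the set it must avoid.

**Our Contribution.**

- For data drawn from the model, every sampler with $e^{o(K)}$ queries amplifies the squared score error by $e^{(1-o(1))K}$, up to saturation (Theorem 1).
- The algorithm of [1], suitably initialized, attains this exponent. With unlimited queries the amplification disappears (Theorem 2).
- For arbitrary data, we find the minimax error, including its constant, for every trace-class covariance (Theorem 3).

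## 2 Background

### 2.1 The Inverse Problem

Let $H$ be a separable Hilbert space. Let $C$ be a trace-class covariance with $Ce_j=\lambda_je_j$, normalized so that $1=\lambda_1\ge\lambda_2\ge\dots>0$. Write $\mathcal N=\mathcal N(0,C)$, $x^{(j)}=\langle x,e_j\rangle$ and $u=x^{(1)}$. The data are
$$y=\mathcal A(X_0)+\mathbf b,\qquad X_0\sim\mu_0,\quad \mathbf b\sim\mathcal N(0,I_m),\tag{1}$$
with $\mathcal A\in C^2(H;\mathbb R^m)$. The posterior is $d\mu^y\propto e^{-\Phi}d\mu_0$, where $\Phi=\frac12|y-\mathcal A|^2$. We write $\mathcal N^y$ for the posterior under the prior $\mathcal N$.

The criterion of [1] is
$$I_\alpha(\nu\|\mu)=\int\Big\|C^{\alpha/2}\nabla\log\frac{d\nu}{d\mu}\Big\|^2d\nu=4\int\Big\|C^{\alpha/2}\nabla\sqrt{d\nu/d\mu}\Big\|^2d\mu .$$
We take the last expression as the definition, with weak derivatives, and set it to $+\infty$ when it is undefined. The letter $c$ denotes universal constants.

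### 2.2 The Guarantee for ∞-PMC-RED

Given a network $S_\theta$ approximating the score $S$, the algorithm of [1] is
$$X_{k+1}=X_k+\gamma\big(C^{\alpha-1}S_\theta(\tau,X_k)-C^\alpha\nabla\Phi(X_k)\big)+\sqrt{2\gamma}\,Z_k,\qquad Z_k\sim\mathcal N(0,C^\alpha).\tag{2}$$
For a Gaussian prior, Lipschitz $\nabla\Phi$ and $\alpha\ge3$, their main result bounds the time average of $I_\alpha(\nu_t\|\mu^y)$ over $N$ steps by
$$\frac{4\,\mathrm{KL}(\nu_0\|\mu^y)}{N\gamma}+A_0\gamma+A_1\tau^2+A_2\sup_x\|S_\theta(\tau,x)-S(\tau,x)\|^2.\tag{3}$$
We ask whether the supremum can be replaced by a mean.

## 3 Score-Based Priors with Mean-Square Error

We use priors with a density relative to a Gaussian, the extension proposed in [1, Remark 4].

**Assumption 1.** $d\mu_0\propto e^\Psi d\mathcal N$, with $\Psi\in C^2$ and $|\Psi|,\|\nabla\Psi\|,\|\nabla^2\Psi\|\le1$. Both $\Psi$ and $\mathcal A$ depend only on the first $D$ modes, where $D$ is finite but arbitrary.

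Let $\mu_\tau$ be the law of the solution of $dX_\tau=-\frac12X_\tau d\tau+\sqrt C\,dW_\tau$ started from $\mu_0$. The score is
$$S(\tau,x)=-\frac{x-e^{-\tau/2}\mathbb E[X_0\mid X_\tau=x]}{1-e^{-\tau}}=-x+e^{-\tau/2}\,\mathbb E[C\nabla\Psi(X_0)\mid X_\tau=x].\tag{4}$$
The second form follows by Gaussian integration by parts, since the conditional law of $X_0$ is $\mathcal N(e^{-\tau/2}x,(1-e^{-\tau})C)$ reweighted by $e^\Psi$.

**Assumption 2.** The network is *$\epsilon$-accurate*: $\mathbb E_{\mu_\tau}\|S_\theta(\tau,\cdot)-S(\tau,\cdot)\|^2\le\epsilon^2$ for every $\tau>0$.

For the upper bounds, we choose any prior $d\hat\mu_0\propto e^{\hat\Psi}d\mathcal N$ satisfying Assumption 1 for which $S_\theta$ is $\epsilon$-accurate. One exists, because the true prior qualifies. If the network is the score of a known prior in the class, we can take that prior. Put $\Xi=\Psi-\hat\Psi$.

**Proposition 1.** $\mathbb E_{\mathcal N}\|C\nabla\Xi\|^2\le4e^2\epsilon^2$.

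For the lower bounds, fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. For $R\ge2$ and $0<\sigma\le\sigma_0$, define four priors $\mu_\omega$ by
$$\Psi_\omega(x)=\sigma\chi(|u|-R)\cos(u+\omega),\qquad\omega\in\{0,\tfrac\pi2,\pi,\tfrac{3\pi}2\}.$$
The universal constant $\sigma_0\le1$ is chosen so that $|\Psi_\omega|,|\Psi_\omega'|,|\Psi_\omega''|\le\sigma/(2\sigma_0)$.

**Proposition 2.** *Let $\bar\epsilon^2=(\sigma/\sigma_0)^2e^{-(R-1)^2/2}$.*

(a) *The network $S_\theta(\tau,x)=-x$ is $\bar\epsilon$-accurate for each $\mu_\omega$.*

(b) *For $n\le\epsilon^{-2}$, the four measures $\mu_\omega^{\otimes n}$ dominate a common measure $\mathsf q$ of mass at least $1-2\bar\epsilon/\epsilon$.*

(c) *For every $\mathcal A$, $y$ and $\nu$, with $f=\sqrt{d\nu/d\mathcal N^y}$,*
$$\frac14\sum_\omega I_\alpha(\nu\|\mu_\omega^y)\ \ge\ \mathcal E(\nu):=4\int(\partial_uf)^2d\mathcal N^y+\frac{\sigma^2}2\,\nu(|u|\ge R).$$

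Both propositions are proved in Appendix A.

## 4 Main Results

### 4.1 Samplers and Risks

**Definition 1.** A *sampler with $N$ queries* receives the parameters $K,L,\epsilon,D$, the data $y$, the whole network, and $n=\lfloor\epsilon^{-2}\rfloor$ independent samples of $\mu_0$. It evaluates $\mathcal A$ and its derivatives at up to $N$ adaptively chosen points, and then outputs a point of $H$. Other computation is free. When $N=\infty$, it knows $\mathcal A$ entirely. We write $\nu$ for the law of the output over the sampler's internal randomness.

**Definition 2.** The data $y$ are *admissible* if $\mathrm{KL}(\mu_0\|\mu^y)\le K$ and $\nabla\Phi$ is $L$-Lipschitz. For admissible $y$, let $\mathrm{Loss}(y)$ be the mean of $I_\alpha(\nu\|\mu^y)$ over the $n$ samples. Otherwise let it be zero. Define
$$\mathcal R_{\rm model}(N)=\inf\,\sup\,\mathbb E_y\,\mathrm{Loss}(y),\qquad \mathcal R_{\rm any}=\inf\,\sup\,\sup_y\,\mathrm{Loss}(y).$$
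The infima run over samplers with $N$ and $\infty$ queries, respectively. The unlabelled suprema run over all $(\mu_0,S_\theta,\mathcal A)$ satisfying Assumptions 1 and 2. In $\mathbb E_y$, the data follow (1).

**Remark 1.** The parameter $K$ bounds the divergence in (3) for a chain started from the prior. Definition 1 covers annealing, restarts, particle methods and retraining on the samples.

### 4.2 Data Drawn from the Model

**Theorem 1 (Lower bound).** *Suppose that, for some $s$, $\lambda_j\ge j^{-s}$ for all large $j$. For each $\eta\in(0,1)$ there are $c_\eta,p,K_0>0$ with the following property. If $\alpha\ge0$, $K\ge K_0$, $L\ge K^p$, $0<\epsilon\le1$, $N\ge1$ and*
$$r:=(1-\eta)\sqrt K-\sqrt{\log N}\ge0,$$
*then*
$$\mathcal R_{\rm model}(N)\ge c_\eta\min\{1,\ e^{r^2}\epsilon^2\}.$$

*Proof (sketch).* The forward map hides the well-fitting parameters in a random landscape. Wherever the sampler can get in $N$ queries, the likelihood pushes the first mode out to $|u|\approx\sqrt2\,r$. There the network cannot distinguish the four priors. See Appendix B.

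**Theorem 2 (Upper bound).** *Let $\alpha\ge2$, $K,L\ge1$ and $0<\delta<1/2$. If $N\ge c\operatorname{Tr}(C)L^2K^2\delta^{-5}$, then*
$$\mathcal R_{\rm model}(N)\le c\big(\delta+Ke^K\epsilon^2\log(1/\delta)\big).$$
*Moreover, $\mathcal R_{\rm model}(\infty)\le c\,\epsilon^2$.*

*Proof (sketch).* Start (2) from the best-fitting of $O(K\log(1/\delta))$ Gaussian draws. Apart from a small remainder, the law of the chain stays below about $e^K\mu^y$. The posteriors average to the prior. See Appendix C.

**Corollary 1 (Sharp threshold).** *Let $C$ be as in Theorem 1, $\alpha\ge2$, $\epsilon=e^{-bK}$, $L=K^p$ and $K\to\infty$.*

- *If $b>1/2$, then for every $p$ the risk $\mathcal R_{\rm model}(N)$ tends to zero with $N$ polynomial in $K$.*
- *If $0<b<1/2$ and $0<b'<(1-\sqrt{2b})^2$, then for large $p$ it stays bounded away from zero for $N\le e^{b'K}$, although $\mathcal R_{\rm model}(\infty)\to0$.*

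*Proof.* Take $\delta=1/K$ in Theorem 2 and $\eta=1-\sqrt{2b}-\sqrt{b'}$ in Theorem 1. ∎

### 4.3 Arbitrary Data

The bound (3) does not require typical data. In that generality, even unlimited computation leaves a logarithmic error.

**Theorem 3 (Exact minimax error).** *For every $C$ as in Section 2.1 and every $\alpha\ge3$, $K>0$ and $L>1$,*
$$\lim_{\epsilon\to0}\ \log(1/\epsilon)\,\mathcal R_{\rm any}=\operatorname{arccosh}^2\big(e^{K/2}\big).$$

*Proof (sketch).* For the lower bound, we shape the posterior so that avoiding $\{|u|\ge R\}$ costs a Dirichlet eigenvalue. For the upper bound, we evolve the square root of the prior density by a Klein–Gordon equation. Energy conservation bounds the Fisher information. Finite propagation speed keeps the solution away from the unknown set where the learned prior is wrong. See Appendix D.

The quadratic term in (3) also fails for exactly Gaussian priors.

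**Proposition 3.** *Replace the class of priors by the centered Gaussians whose covariance differs from $C$ only in the first eigenvalue. For $K>0$ and $L>1$, we have $\liminf_{\epsilon\to0}\mathcal R_{\rm any}/\epsilon>0$.*

**Remark 2.** The network in our examples is always $-x$ and carries no information. Taking $\epsilon=n^{-1/2}$ therefore gives lower bounds for learning the prior from $n$ samples by any method. For model data, a risk below $c_\eta$ requires $\sqrt{\log N}+\sqrt{\log n}>(1-\eta)\sqrt K$. For arbitrary data, the risk is at least $(2-o(1))\operatorname{arccosh}^2(e^{K/2})/\log n$.

## 5 Examples

**Stylized example.** This example is used for Theorem 3. Fix $a>0$ and $L>1$, and put
$$m_0=\sqrt{\pi/2},\qquad w(t)=\frac{m_0\,a\sinh a\cosh a}{\cosh^2(a(1-t))},\qquad\text{so that}\quad m_0+\int_0^1w=m_0\cosh^2a.$$
Choose two $C^2$ functions:

- $\varpi$ is even, equals $t^2/2$ on $[0,1]$, is nondecreasing on $[0,\infty)$, and equals a constant $\varpi_\infty$ beyond some $t_1$. It satisfies $-(L-1)/2\le\varpi''\le1$.
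- $J$ vanishes on $(-\infty,1]$ and satisfies $0\le J''\le3/2$, with $J''=3/2$ on $[2,\infty)$.

For large $R$, define $\varrho\asymp\sqrt{\log R}$ by $e^{-\varrho^2\varpi_\infty}=w(0)/R$, and set
$$V_R(u)=\varrho^2\varpi(u/\varrho)-\log\frac{w(\sqrt{1+u^2}/R)}{w(0)}+J(|u|-R),\qquad\Phi_R=V_R-\frac{u^2}2 .$$
The middle term has second derivative $O(1/R)$. Hence, for large $R$, $|\Phi_R''|\le L$ and $\Phi_R$ is bounded below. The scalar map $\mathcal A=\sqrt{2(\Phi_R-\inf\Phi_R+1)}$ with $y=0$ gives $\Phi=\Phi_R+\text{const}$.

**Nonlinear phase-measurement example.** This example is used for Theorem 1. Fix a small $\kappa\in(0,1)$ depending on $\eta$, and set
$$d=\lceil\kappa K/\log K\rceil,\qquad\Lambda=K^{3/\kappa},\qquad q=\lceil K^3\rceil,\qquad v=\Lambda\big(x^{(j)}/\sqrt{\lambda_j}\big)_{j=2}^{d+1}.$$
A *cell* is a set $z+(0,1)^d$ with $z\in\bigcup_{l=0}^d\big(\mathbb Z^d+\frac l{d+1}(1,\dots,1)\big)$.

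Let $\phi(v)=\prod_j\phi_1(v_j)$. Here $\phi_1:\mathbb R\to[0,1]$ is smooth, compactly supported in $(0,1)$, and equal to $1$ on $[\frac1{2(d+1)},1-\frac1{2(d+1)}]$, with $|\phi_1'|\le cd$ and $|\phi_1''|\le cd^2$. Draw independent uniform variables $\xi_{i,z}\in[0,2\pi]$ and put
$$\vartheta_i(v)=\sum_z\xi_{i,z}\,\phi(v-z),\qquad F(v)=q^{-1/2}\big(\cos\vartheta_i(v),\sin\vartheta_i(v)\big)_{i\le q}\in\mathbb R^{2q}.$$

Next define
$$g=1+\sqrt{2(1+\kappa)(\log N+7d\log K)},\qquad R=\frac{\sqrt{2(K-1)}-g}{\sqrt{1+\kappa}}-2,$$
$$\rho(u)=g+\sqrt{(1+\kappa)\big((R+2)^2-u^2\big)}\quad\text{for }|u|\le R+1 .$$
Extend $\rho$ by multiplying this formula by a smooth cutoff that vanishes for $|u|\ge R+3/2$. Then $0\le\rho\le\sqrt{2(K-1)}$ and $|\rho'|,|\rho''|\le cK$. The forward map is
$$\mathcal A(x)=\rho(u)F(v).$$
It involves $O(K/\log K)$ modes and $O(K^3)$ observations.

## 6 Discussion and Conclusion

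Under mean-square accuracy, the factor multiplying $\epsilon^2$ in (3) becomes $e^{(1+o(1))K}$ for fast samplers on model data. On arbitrary data, the term becomes a precise multiple of $1/\log(1/\epsilon)$. Accuracy at all diffusion times prevents neither effect.

These results have limits. Theorem 1 treats the forward map as a black box, and our examples do not come from a PDE. The upper bounds count only forward-map queries: selecting $\hat\mu_0$ from a general network may be expensive, and we do not claim that the sampler of Theorem 3 is efficient. Finally, Theorems 1 and 2 match in the exponent when $\log N=o(K)$. We do not know whether the trade-off in Theorem 1 is optimal when $\log N$ is proportional to $K$.

## A Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Both priors dominate $e^{-2}\mathcal N$, and so do their diffused laws. Thus each of the two scores is within $e\epsilon$ of $S_\theta$ in $L^2(\mathcal N)$. By (4), their difference tends pointwise to $C\nabla\Xi$ as $\tau\to0$. Apply Fatou's lemma. ∎

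*Proof of Proposition 2.* Since $\mu_\omega\le e\,\mathcal N$ and $\mathcal N(|u|>t)\le e^{-t^2/2}$, we have $\mathbb E_{\mu_\omega}\Psi_\omega'^2\le\bar\epsilon^2$. Part (a) follows from (4) and Jensen's inequality.

The Gaussian log-Sobolev inequality gives $\mathrm{KL}(\mu_\omega\|\mathcal N)\le\bar\epsilon^2/2$. By Pinsker's inequality, $\mathrm{TV}(\mu_\omega^{\otimes n},\mathcal N^{\otimes n})\le\bar\epsilon/(2\epsilon)$. For (b), take the minimum of these five product measures.

For (c), keep only the first coordinate:
$$I_\alpha(\nu\|\mu_\omega^y)\ge\int(2\partial_uf-f\Psi_\omega')^2d\mathcal N^y .$$
Over $\omega$, the mean of $\Psi_\omega'$ is zero and the mean of $\Psi_\omega'^2$ is $\frac{\sigma^2}2(\chi^2+\chi'^2)(|u|-R)$. ∎

## B Proof of Theorem 1

We use the phase-measurement example, the priors $\mu_\omega$ and the network $-x$. Limits are taken as $K\to\infty$, uniformly in $N$ and $\epsilon$.

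**Step 1: Choosing the parameters.** For large $K$ we have $7d\log K\le8\kappa K$. Therefore
$$\frac{R-1}{\sqrt2}\ge\sqrt{\frac{K-1}{1+\kappa}}-\sqrt{\log N}-\sqrt{8\kappa K}-3\ge r+3,$$
provided $\kappa$ is small in terms of $\eta$. Take $\sigma=\sigma_0\min\{1,\epsilon e^{r^2/2}\}$. Then $\bar\epsilon\le\epsilon/4$. By Proposition 2, Assumption 2 holds and $\mathsf q$ has mass at least $1/2$.

**Step 2: Properties of $F$.** Each point lies in at most $d+1$ cells. Hence $|F|=1$, $\|DF\|\le cd^3$ and $\|D^2F\|\le cd^6$.

The value and all derivatives of $F$ at $v$ depend only on the variables of the cells containing $v$. In particular, $F(v)$ and $F(v')$ are independent if $\|v-v'\|_\infty\ge1$.

For each coordinate $j$, at most one shift $l$ puts $v_j-l/(d+1)$ at distance less than $1/(2(d+1))$ from $\mathbb Z$. There are $d$ coordinates and $d+1$ shifts, so $\phi(v-z)=1$ for some $z$. The phases $\vartheta_i(v)$ are therefore independent and uniform modulo $2\pi$. For such a phase, $\mathbb Ee^{t\cos\vartheta}\le e^{t^2/4}$.

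**Step 3: Comparing the data with pure noise.** Under $\mathbb Q$, let $y\sim\mathcal N(0,I_{2q})$ be independent of $\xi$. The true law of $(\xi,y)$ under the prior $\mu_\omega$ has $\mathbb Q$-density
$$Z_\omega=\int e^{\langle y,\mathcal A(x)\rangle-|\mathcal A(x)|^2/2}\,d\mu_\omega(x).$$
Two independent prior draws satisfy $\|v-v'\|_\infty<1$ with probability at most $\Lambda^{-d}\le e^{-3K}$. Otherwise, $\langle F(v),F(v')\rangle$ is an average of $q$ cosines of independent uniform phases. Thus
$$\mathbb E_{\mathbb Q}Z_\omega^2=\mathbb E_{x,x'}\mathbb E_\xi\,e^{\langle\mathcal A(x),\mathcal A(x')\rangle}\le e^{-3K}e^{2K}+e^{K^2/q}=1+o(1).$$
Let $G(v)=\langle y,F(v)\rangle$, and let $\bar G$ be its prior mean, which does not depend on $\omega$. The same split gives $\mathbb E_{\mathbb Q}\bar G^2\le e^{-3K}$. By Chebyshev's inequality, the event
$$\mathcal G=\Big\{|y|^2\le2(1+\kappa)q,\quad|\bar G|\le1/K,\quad\tfrac12\le Z_\omega\le2\text{ for all }\omega\Big\}$$
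has $\mathbb Q$-probability $1-o(1)$.

On $\mathcal G$, the data are admissible for all four priors. Indeed, $u$ and $v$ are independent under $\mu_\omega$, so
$$\mathrm{KL}(\mu_\omega\|\mu_\omega^y)=\tfrac12\mathbb E\rho^2-\bar G\,\mathbb E\rho+\log Z_\omega\le K-1+\sqrt{2/K}+\log2\le K.$$
Also, since $\lambda_{d+1}^{-1}\le K^s$,
$$\|\nabla^2\Phi\|\le\|D\mathcal A\|^2+\big(|y|+\sqrt{2K}\big)\|D^2\mathcal A\|\le K^{p},\qquad p=c+s+6/\kappa.$$

**Step 4: The sampler cannot make $G$ large.** Work under $\mathbb Q$. Fix the $n$ samples, the internal randomness, and $y$ with $|y|^2\le2(1+\kappa)q$. By Step 2, $G$ is $K^5$-Lipschitz and $\mathbb E_\xi e^{tG(v)}\le e^{(1+\kappa)t^2/2}$.

Call a cube $k+[0,1]^d$, $k\in\mathbb Z^d$, *high* if $G>g$ somewhere on it. A grid of at most $K^{6d}$ points approximates the maximum of $G$ on the cube within $1$. Hence
$$\mathbb P(\text{a given cube is high})\le K^{6d}e^{-(g-1)^2/(2(1+\kappa))}=K^{-d}/N .$$

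Count the output as one more query. Say that a query *touches* a cube if it lies in a cell that meets the cube. A query touches at most $3^d$ cubes, including every cube containing it.

Until a given cube is touched, the answers do not involve the variables of the cells meeting it. The event that the cube is ever touched is therefore independent of those variables, and they determine whether it is high. Summing over cubes,
$$\mathbb P(G>g\text{ at the output})\le\frac{K^{-d}}N\,\mathbb E\,\#\{\text{touched cubes}\}\le2(3/K)^d=o(1).\tag{5}$$

**Step 5: Where $G$ is small, stationarity requires large $|u|$.** Fix $\xi$, $y$ and all coordinates except $u$, with $G(v)\le g$. The conditional density of $u$ under $\mathcal N^y$ is proportional to $e^{-V}$, where $V=u^2/2+\rho^2/2-\rho G$. For $|u|\le R+1$ we have $u\rho'\le0$, so
$$uV'\le u^2+u\rho'(\rho-g)=-\kappa u^2 .$$
For $h\in H^1$ supported in $[-R-1,R+1]$, integration by parts gives
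$$0\le\int\Big(h'+\frac\kappa2uh\Big)^2e^{-V}=\int\Big[h'^2+\Big(\frac\kappa2uV'+\frac{\kappa^2u^2}4-\frac\kappa2\Big)h^2\Big]e^{-V}\le\int\Big(h'^2-\frac\kappa2h^2\Big)e^{-V}.$$
Take $h=f\cdot\min\{1,(R+1-|u|)_+\}$, with $f$ as in Proposition 2(c). Then $h'^2\le2(\partial_uf)^2+2f^2\mathbf 1_{|u|\ge R}$. Integrating over the other coordinates yields
$$\kappa\,\nu(G\le g)\le4\int(\partial_uf)^2d\mathcal N^y+5\,\nu(|u|\ge R)\le\frac{10}{\sigma^2}\,\mathcal E(\nu).\tag{6}$$

**Step 6: Averaging.** Given $\xi$, $y$ and the samples, the output law $\nu$ does not depend on $\omega$. By Step 3 and Proposition 2(b),(c), followed by (6) and (5),
$$\frac14\sum_\omega\mathbb E_\xi\mathbb E_y\,\mathrm{Loss}\ \ge\ \frac12\,\mathbb E_{\mathbb Q}\Big[\mathbf 1_{\mathcal G}\int\mathcal E(\nu)\,d\mathsf q\Big]\ \ge\ (1-o(1))\frac{\kappa\sigma^2}{40}.$$
Some pair $(\omega,\xi)$ attains at least this average. The theorem follows with $c_\eta=\kappa\sigma_0^2/80$. ∎

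## C Proof of Theorem 2

Draw the modes beyond $D$ independently from $\mathcal N$. They contribute nothing to the criterion, so we work in $\mathbb R^D$. Let $\hat\mu^y$ be the posterior under $\hat\mu_0$, and put $\mathsf e=\|C\nabla\Xi\|^2\le4$.

We have $e^{-4}\le d\hat\mu^y/d\mu^y\le e^4$ and $\mathbb E_y\mu^y=\mu_0\le e^2\mathcal N$. Proposition 1 and $\alpha\ge2$ give
$$\mathbb E_y\mathbb E_{\hat\mu^y}\mathsf e\le c\epsilon^2,\qquad I_\alpha(\nu\|\mu^y)\le2I_\alpha(\nu\|\hat\mu^y)+2\mathbb E_\nu\mathsf e.\tag{7}$$
For $N=\infty$, take $\nu=\hat\mu^y$. For finite $N$, fix admissible data.

**Step 1: Initialization.** Draw $M=\lceil e^2(K+2)\log(1/\delta)\rceil$ points from $\mathcal N$ and keep one with the smallest $\Phi$. Call its law $\nu_0$.

The function $\ell=\log(d\mu_0/d\mu^y)$ differs from $\Phi$ by a constant. Since $\mathbb E_{\mu_0}\ell_-\le\mathbb E_{\mu_0}e^{-\ell}=1$, we have $\mathbb E_{\mu_0}\ell_+\le K+1$. Markov's inequality gives $\mathcal N(\ell\le K+2)\ge e^{-2}/(K+2)$, and hence $\nu_0(\ell>K+2)\le\delta$.

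Moreover, $\nu_0\le M\mathcal N\le Me^{6+\ell}\hat\mu^y$ and $\mathbb E_{\nu_0}\ell_+\le\mathbb E_{\mathcal N}\ell_+$. Consequently
$$\nu_0\le Me^{K+8}\hat\mu^y+(\text{a measure of mass}\le\delta),\tag{8}$$
and $\mathrm{KL}(\nu_0\|\hat\mu^y)\le K_1:=\log M+6+e^2(K+1)$.

**Step 2: Running the chain.** Put $\beta=L+2$, $\mathsf t=\operatorname{Tr}C$ and $\gamma=\delta^3/(8\beta^2\mathsf tK_1)$. Run (2), with the score $-x+C\nabla\hat\Psi(x)$, for $\lceil K_1/(\delta\gamma)\rceil$ steps. The total time $T$ lies in $[K_1/\delta,2K_1/\delta]$, and the total number of queries is at most $c\,\mathsf tL^2K^2\delta^{-5}$. Let $\nu_t$ be the law of the continuous interpolation. Output the state at a uniform time, so that $\nu=T^{-1}\int_0^T\nu_t\,dt$.

In the coordinates $z=C^{-\alpha/2}x$, this is the ordinary Langevin scheme for $\hat\mu^y\propto e^{-U(z)}$, and $I_\alpha$ is the ordinary relative Fisher information. The gradient
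$$\nabla_zU=C^{\alpha/2-1}x+C^{\alpha/2}\nabla(\Phi-\hat\Psi)(x)$$
is $\beta$-Lipschitz as a function of $x$, and $\Delta_zU\le\beta\mathsf t$.

Write $I_t=I_\alpha(\nu_t\|\hat\mu^y)$ and, for $t\in[k\gamma,(k+1)\gamma]$, $\mathsf d_t^2=\mathbb E|\nabla U(z_t)-\nabla U(z_{k\gamma})|^2$. We use
$$\frac d{dt}\mathrm{KL}(\nu_t\|\hat\mu^y)\le-\frac34I_t+\mathsf d_t^2,\qquad\mathbb E_{\nu_t}|\nabla U|^2\le I_t+2\beta\mathsf t .$$
The first is the one-step inequality of [2]. The second follows from Young's inequality and the integration by parts identity
$$\mathbb E_{\nu_t}|\nabla U|^2=\mathbb E_{\nu_t}\Delta U+\mathbb E_{\nu_t}\langle\nabla U,\nabla\log(d\nu_t/d\hat\mu^y)\rangle .$$

The Lipschitz bound gives $\mathsf d_t\le\beta\gamma\big(\|\nabla U\|_{L^2(\nu_t)}+\mathsf d_t\big)+\beta\sqrt{2\gamma\mathsf t}$. Since $\beta\gamma\le1/8$, it follows that $\mathsf d_t^2\le3\beta^2\gamma^2I_t+7\beta^2\gamma\mathsf t$. Integrating in time, and using $\beta^2\gamma\mathsf tT\le\delta^2/4$, we obtain
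$$\int_0^TI_t\,dt\le3K_1,\qquad\int_0^T\mathsf d_t^2\,dt\le2\delta^2 .$$
Convexity of the Fisher information gives $I_\alpha(\nu\|\hat\mu^y)\le3\delta$.

**Step 3: Changing measure.** By Girsanov's theorem and Pinsker's inequality, each $\nu_t$ is within $\delta$ in total variation of the exact diffusion started from $\nu_0$. That diffusion leaves $\hat\mu^y$ invariant, so it preserves (8). Hence
$$\mathbb E_\nu\mathsf e\le Me^{K+8}\,\mathbb E_{\hat\mu^y}\mathsf e+8\delta .$$
Insert this into (7) and average over $y$. ∎

## D Proofs of Theorem 3 and Proposition 3

Put $a_K=\operatorname{arccosh}(e^{K/2})$ and $R_0=2\sqrt{\log(1/\epsilon)}$, so that $\epsilon^2=e^{-R_0^2/2}$. Limits are taken as $\epsilon\to0$.

### D.1 The Lower Bound

Use the stylized example with $a<a_K$ and $R=R_0+2$, and the priors $\mu_\omega$ with $\sigma=\sigma_0$. Then $\bar\epsilon=o(\epsilon)$.

**Step 1: The shape of the posterior.** Let $p_R=e^{-V_R}$. Directly from the definition:

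- $p_R=(1+o(1))e^{-u^2/2}$ on $[0,\varrho]$;
- $p_R\le2e^{-\varrho^2/2}$ on $[\varrho,t_1\varrho]$;
- $p_R=(1+o(1))\,w(u/R)/R$ on $[t_1\varrho,R+1]$, and this is a lower bound on all of $[0,R+1]$;
- $p_R=O(R^{-1})e^{-J(u-R)}$ for $u\ge R$.

Thus the image of $p_R\mathbf 1_{[0,R]}du$ under $u\mapsto u/R$ converges weakly to $\mathsf m=m_0\delta_0+w(t)\mathbf 1_{[0,1]}dt$, and $\int_{R-1}^\infty p_R\to0$.

We have $\Phi_R\to0$ pointwise and $|\Phi_R|\le1+Lu^2/2$. Since $\Psi_\omega$ is bounded and vanishes for $|u|\le R-1$,
$$\mathrm{KL}(\mu_\omega\|\mu_\omega^y)=\mathbb E_{\mu_\omega}\Phi_R+\log\mathbb E_{\mu_\omega}e^{-\Phi_R}\longrightarrow\log\cosh^2a<K .$$
The data are therefore admissible for small $\epsilon$.

**Step 2: A one-dimensional inequality.** The function $\varphi_0=\sinh(a(1-t))$ satisfies $(w\varphi_0')'=-a^2w\varphi_0$ and $w(0)\varphi_0'(0)=-a^2m_0\varphi_0(0)$. For $\varphi$ vanishing near $1$, integration by parts gives
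$$0\le\int_0^1w\Big(\varphi'-\frac{\varphi_0'}{\varphi_0}\varphi\Big)^2=\int_0^1w\varphi'^2-a^2\int\varphi^2d\mathsf m .\tag{9}$$
By density, the right side is nonnegative for all $\varphi\in H^1(0,1)$ with $\varphi(1)=0$.

**Step 3: Passing to the limit.** Fix $0<b<a^2$. We claim that, for large $R$, every $f$ with $\int_0^\infty f^2p_R=1$ satisfies
$$R^2\Big(\int_0^\infty f'^2p_R+\frac{\sigma_0^2}8\int_R^\infty f^2p_R\Big)\ge b.\tag{10}$$
Suppose that functions $f_R$ violate this along a sequence $R\to\infty$. By Step 1, the functions $\varphi_R(t)=f_R(Rt)$ are bounded in $H^1(0,1)$. A subsequence converges weakly and uniformly to some $\varphi$ with $\int_0^1w\varphi'^2\le b$.

Since $\int_R^\infty f_R^2p_R\to0$, we have $\int\varphi^2d\mathsf m=1$. Since $p_R\asymp1/R$ on $[R,R+1]$, we have $\|f_R\|^2_{H^1(R,R+1)}=O(1/R)$, and so $\varphi(1)=0$. This contradicts (9).

Apply (10) on both half-lines, with the other coordinates fixed. It gives $\mathcal E(\nu)\ge4b/R^2$ for every $\nu$. By Proposition 2, $\mathcal R_{\rm any}\ge(1-o(1))\,b/\log(1/\epsilon)$. Let $b\uparrow a^2$ and $a\uparrow a_K$. ∎

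### D.2 The Upper Bound

Fix $a>a_K$ and $\eta\in(0,1)$. Put $R=(1-\eta)R_0-1$, $k=a/R$ and $\varsigma=R_0^{-3/2}$. As in Appendix C, we work on the first $D$ modes. All estimates are uniform in $D$, $\Psi$, $\hat\Psi$, $\mathcal A$ and admissible $y$.

Subtract a constant from $\Xi$ so that $\mathbb E_{\mathcal N}\Xi=0$; then $|\Xi|\le4$. Define
$$B_t=\{|\Xi|>t\}\cup\{\|C\nabla\Xi\|>t\},\qquad B=B_{5\varsigma},\qquad B'=B+\{h:\|C^{-\alpha/2}h\|\le R+1\}.$$

**Step 1: The set $B'$ is small.** Let $Q=\mathbb E_{\mathcal N}\|C^{1/2}\nabla\Xi\|^4$. We have $\|C^{1/2}\nabla\Xi\|^2\le\|C\nabla\Xi\|\,\|\nabla\Xi\|$, so Proposition 1 gives $Q\le c\epsilon^2$. The Gaussian Poincaré inequality, applied to $\Xi$ and to $\Xi^2$, gives
$$\mathbb E\Xi^4\le Q+4(Q\,\mathbb E\Xi^4)^{1/2}.$$
Thus $\mathbb E\Xi^4\le c\epsilon^2$, and $\mathcal N(B_\varsigma)\le cR_0^6e^{-R_0^2/2}$.

The number $j_*$ of modes with $R_0\lambda_j^{\alpha/2}>\varsigma$ is at most $\operatorname{Tr}(C)R_0^{5/3}$, because $\alpha\ge3$. Every $h$ in the ellipsoid defining $B'$ is within $\varsigma$ of its projection onto these modes. The projections lie in the ellipsoid and have norm at most $R_0$. They therefore contain a $\varsigma$-net $\{h_i\}$ of size at most $(3R_0/\varsigma)^{j_*}=e^{o(R_0^2)}$. Since $\Xi$ and $C\nabla\Xi$ are $2$-Lipschitz,
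$$B'\subset\bigcup_i(B_\varsigma+h_i),\qquad t_i:=\|C^{-1/2}h_i\|\le(1-\eta)R_0 .$$
In the Cameron–Martin formula, split according to whether the density of the shift exceeds $e^{R_0t_i-t_i^2/2}$. This gives
$$\mathcal N(B_\varsigma+h_i)\le e^{R_0t_i-t_i^2/2}\mathcal N(B_\varsigma)+e^{-(R_0-t_i)^2/2}\le cR_0^6e^{-\eta^2R_0^2/2}.$$
Both priors are at most $e^2\mathcal N$. For small $\epsilon$, therefore,
$$\mu_0(B'),\ \hat\mu_0(B')\le e^{-\eta^2R_0^2/4}.\tag{11}$$

**Step 2: The sampler.** In Steps 2 to 4, gradients and distances refer to $z=C^{-\alpha/2}x$, and norms of functions refer to $L^2(\hat\mu^y)$. Let $\mathcal L\ge0$ be the self-adjoint operator of the form $\|\nabla f\|^2$ on $H^1(\hat\mu^y)$. Put $f_1=\sqrt{d\hat\mu_0/d\hat\mu^y}$, a unit vector.

Solve $\ddot f+\mathcal Lf=k^2f$ with initial value $0$ and initial velocity $f_1$. At time $R$,
$$f=\frac{\sin(R\sqrt{\mathcal L-k^2})}{\sqrt{\mathcal L-k^2}}f_1,\qquad\dot f=\cos(R\sqrt{\mathcal L-k^2})f_1 .$$
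These two operators have norms at most $R\cosh a$ and $\cosh a$. The sampler outputs a draw from $\nu=f^2\hat\mu^y/\|f\|^2$. It uses only $\hat\mu_0$ and $\Phi$, and does not need $B$.

The spectral theorem and $\mathcal L1=0$ give
$$\|\nabla f\|^2-k^2\|f\|^2=1-\|\dot f\|^2,\qquad\langle\dot f,1\rangle=\cosh a\,\langle f_1,1\rangle,\qquad\langle f,1\rangle\ge R\langle f_1,1\rangle.\tag{12}$$

**Step 3: Finite propagation speed.** Let $\psi=\min\{\operatorname{dist}(\cdot,B),R+1\}$ and $\varkappa>0$. For a solution with initial value $0$, set
$$E(t)=\int e^{-2\varkappa\psi}\big(\dot f^2+|\nabla f|^2+f^2\big)d\hat\mu^y .$$
If the initial velocity is in the domain of $\mathcal L$, then
$$E'=2\int e^{-2\varkappa\psi}\big((1+k^2)f\dot f+2\varkappa\dot f\,\nabla\psi\cdot\nabla f\big)d\hat\mu^y\le(1+k^2+2\varkappa)E .$$
The resulting bound $E(R)\le e^{(1+k^2+2\varkappa)R}E(0)$ extends to all $L^2$ velocities by density.

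For the velocity $f_1\mathbf 1_{(B')^c}$, we have $E(0)\le e^{-2\varkappa(R+1)}$. Letting $\varkappa\to\infty$ shows that this part of $f_1$ contributes nothing on $B$ at time $R$. Therefore
$$\|\mathbf 1_B\dot f\|\le\cosh a\sqrt{\hat\mu_0(B')},\qquad\|\mathbf 1_Bf\|\le R\cosh a\sqrt{\hat\mu_0(B')}.\tag{13}$$

**Step 4: Bounding the criterion.** Put $\zeta=\mathbb E_{\hat\mu^y}e^\Xi\in[e^{-4},e^4]$. By (11), $\mathbb E_{\hat\mu_0}e^\Xi=1+o(1)$. Hence, on $B^c$,
$$\hat\mu_0=(1+o(1))\mu_0,\qquad\hat\mu^y=(1+o(1))\zeta\mu^y .$$
Jensen's inequality gives $\int\sqrt{d\mu_0\,d\mu^y}\ge e^{-K/2}$, and $B$ contributes at most $\sqrt{\mu_0(B)}=o(1)$ to this integral. It follows that
$$\langle f_1,1\rangle\ge(1-o(1))\sqrt\zeta\,e^{-K/2},\qquad\hat\mu^y(B^c)\le(1+o(1))\zeta .$$
By (11)–(13) and the Cauchy–Schwarz inequality,
$$\cosh a\,\langle f_1,1\rangle=\langle\dot f,1\rangle\le\|\dot f\|\sqrt{\hat\mu^y(B^c)}+o(1).$$
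Thus $\|\dot f\|\ge e^{-K/2}\cosh a-o(1)$, which exceeds $1$ for small $\epsilon$. The first identity in (12) now gives
$$I_\alpha(\nu\|\hat\mu^y)=4\|\nabla f\|^2/\|f\|^2\le4k^2 .$$
The last relation in (12), together with (13) and (11), gives $\nu(B)=O(e^{-\eta^2R_0^2/4})$.

Finally, $|\nabla_z\Xi|$ is at most $5\varsigma$ off $B$ and at most $2$ everywhere. By the triangle inequality,
$$\sqrt{I_\alpha(\nu\|\mu^y)}\le2k+5\varsigma+2\sqrt{\nu(B)}=\frac{(1+o(1))\,a}{(1-\eta)\sqrt{\log(1/\epsilon)}} .$$
Let $a\downarrow a_K$ and $\eta\downarrow0$. Together with D.1, this proves Theorem 3. ∎

### D.3 Gaussian Priors

To prove Proposition 3, take $\Psi_\pm=\pm\epsilon u^2/4$. Formula (4) still holds, and $\mathbb E_{\mu_\pm}\Psi_\pm'^2\le\epsilon^2/2$. As in Appendix A, the network $-x$ is $\epsilon$-accurate for both priors, and the two sample laws dominate a common measure of mass at least $1/4$. Also,
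$$\frac12\sum_\pm I_\alpha(\nu\|\mu_\pm^y)\ge\int\Big(4(\partial_uf)^2+\frac{\epsilon^2u^2}4f^2\Big)d\mathcal N^y .$$

Choose $a,\kappa>0$ with $\log\cosh^2a+\kappa/4<K$, and use the stylized example with $R=\sqrt{\kappa/\epsilon}$. Step 1 of D.1 shows that the limiting KL divergence is at most $\log\cosh^2a+\kappa/4$, so the data are admissible.

It remains to show that
$$4R^2\int_0^\infty f'^2p_R+\frac{\kappa^2}4\int_0^\infty(u/R)^2f^2p_R$$
stays bounded away from zero when $\int_0^\infty f^2p_R=1$. Suppose it tends to zero along a sequence. Then the mass beyond $R$ vanishes, and the compactness argument of D.1 produces a constant $\varphi$ with $\int\varphi^2d\mathsf m=1$ and $\int_0^1t^2\varphi^2w=0$. This is impossible. The risk is therefore at least a positive multiple of $R^{-2}=\epsilon/\kappa$. ∎
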